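# Least-Index Pivoting to a Local Minimum in Degenerate Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Cottle proved that a double least-index rule makes Keller's algorithm finite. On a degenerate nonconvex problem, however, it may stop at a point that is not a local minimum. We extend the rule, keeping Keller's three pivots, so that on every feasible quadratic program the algorithm ends with a ray of unboundedness or at a local minimum. A further extension ensures that no lower value can be reached from this minimum without first climbing. Both extensions may take exponential time. If the Hessian has at most one negative eigenvalue, their exhaustive searches can be replaced by least-index runs on one extra column.

## 1. Introduction

On a nondegenerate quadratic program, Keller's algorithm [16] finds a strict local minimum or a ray on which the objective tends to $-\infty$. Chang and Cottle [5] removed the nondegeneracy assumption by means of Bland's rule [3]. The price was a weaker conclusion: their algorithm is finite, but it guarantees only a Kuhn–Tucker point. They observed that local optimality requires a copositivity condition which the method does not examine. For instance, asked to minimize $-x_1x_2$ on the unit square, it stops at the origin, a global maximum.

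Later work widened the class of finite index rules for convex problems [9]. For nonconvex problems, Forsgren, Gill and Murray [12] gave a scheme for proceeding at Kuhn–Tucker points with zero multipliers. The usual guarantee nevertheless concerns curvature on the null space of the active constraints [14, 21], which does not imply local optimality. Local optimization is also the subject of [20], whose procedure we have not been able to compare in detail.

Outside Keller's framework, one can enumerate all faces or call a copositivity subroutine, as in the global method of [4]. Recently, Kontogiannis, Pagourtzis and Panageas [17] found a local minimum in polynomial time when the objective is bounded below and has at most one negative eigenvalue. With two negative eigenvalues the task is NP-hard [6, 17].

We show that Keller's own pivots recover local optimality under arbitrary degeneracy, and more. Borrowing a term from image analysis, call a feasible point a *regional minimum* if the objective is constant on the connected component of its sublevel set that contains it. This is the natural degenerate counterpart of a strict local minimum: no method that follows a continuous non-ascending path can improve on it. Our results, all in exact arithmetic, are as follows.

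- On every feasible problem, an extended least-index rule ends with a ray or a local minimum. It does polynomial work per pivot and remembers only a bounded number of indices (Theorem 1).
- A further extension ends with a ray or a regional minimum (Theorem 2). It keeps a possibly exponential record of its search. If the feasible set is unbounded, it may also solve auxiliary linear programs.
- With at most one negative eigenvalue, both guarantees hold without enumerating bases and without that record (Theorem 3).
- Finding a regional minimum is NP-hard even in that case (Theorem 4). Unless P = NP, the guarantee of Theorem 3 is therefore beyond every polynomial method, including that of [17].

We know of no earlier pivoting method with the regional guarantee. No polynomial bound is claimed. Already for one negative eigenvalue, the closely related active-set method can need exponentially many steps under every pivot rule [2].

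## 2. Quadratic programming

### 2.1 Statement of the problem

Consider the feasible program

$$\text{minimize } Q(x)=c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\le b,\ x\ge0, \tag{1}$$

where $A$ is $m\times n$ and $D$ is symmetric. Append the slack variables to $x$ and put $N=m+n$. The feasible set becomes $P=\{x\in X:x\ge0\}$, where $X\subseteq\mathbb R^N$ is an affine space of dimension $n$.

Let $V$ be the direction space of $X$, and let $\langle\cdot,\cdot\rangle$ be the symmetric form that $D$ defines on $V$. Thus

$$Q(x+v)=Q(x)+Q'(x)v+\tfrac12\langle v,v\rangle .$$

Orthogonality and definiteness always refer to this form. A vector $v$ is *negative* if $\langle v,v\rangle<0$ and *null* if $\langle v,v\rangle=0$. A *ray* is a half-line in $P$ on which $Q\to-\infty$.

A point $x\in P$ is a Kuhn–Tucker point if $Q'(x)(p-x)\ge0$ for all $p\in P$. Its critical cone is

$$C(x)=\{v\in V:\ Q'(x)v=0,\ \ v_i\ge0\text{ whenever }x_i=0\}.$$

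**Fact A** (Majthay [19], Contesse [7]). *A point $x\in P$ is a local minimum if and only if it is a Kuhn–Tucker point and $C(x)$ contains no negative vector.*

Equivalently, $x$ is a local minimum if and only if, for every $p\in P$,

$$Q'(x)(p-x)\ge0,\quad\text{and}\quad Q(p)\ge Q(x)\text{ in case of equality.} \tag{2}$$

A point $x\in P$ is a regional minimum if $Q$ is constant on the component of $\{p\in P:Q(p)\le Q(x)\}$ containing $x$. Every strict local minimum is regional. Every regional minimum is local, because a failure of (2) gives a descending segment.

### 2.2 Keller's algorithm and the least-index rule

For $I\subseteq\{1,\dots,N\}$, let $J$ be its complement and put $V_I=\{v\in V:v_I=0\}$. Call $I$ *regular* if the coordinates indexed by $I$ are linearly independent on $V$ and the form is positive definite on $V_I$. For such $I$, the equations

$$x\in X,\qquad Q'(x)v=y^Tv\quad(v\in V)$$

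can be solved uniquely for $y_I,x_J$ in terms of $x_I,y_J$. The result is Keller's schema

$$\begin{array}{r|c|cc|} &1&x_I&y_J\\ \hline y_I=&\bar c&\bar D&\bar A^T\\ x_J=&\bar b&-\bar A&\bar E\\ \hline\end{array} \tag{3}$$

Its basic solution has $x_I=0$ and $y_J=0$. We call $I$ *feasible* if $\bar b\ge0$. Phase I of the simplex method supplies a feasible regular set, with $V_I=\{0\}$. Let $\nu\le2^N$ be the number of feasible regular sets.

The entries of (3) have a geometric meaning. For $s\in I$, the *column* $u^s\in V$ is the unique vector orthogonal to $V_I$ with $u^s_s=1$ and $u^s_i=0$ for $i\in I-s$. For $j\in J$, let $g^j\in V_I$ satisfy $\langle g^j,v\rangle=v_j$ on $V_I$. Then $\partial x/\partial x_s=u^s$ and $\partial x/\partial y_j=g^j$, and the entries of $\bar D$ and $\bar E$ are

$$d_{st}=\langle u^s,u^t\rangle,\qquad e_{jk}=\langle g^j,g^k\rangle .$$

Hence $\bar E$ is positive semidefinite, and $e_{jj}=0$ exactly when coordinate $j$ vanishes on $V_I$. Also, $y_s=Q'(x)u^s$ when $y_J=0$.

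Keller uses three pivots:

- the *in-pivot* $I\to I-s$, available if $d_{ss}>0$;
- the *out-pivot* $I\to I+t$, available if $e_{tt}>0$;
- the *exchange pivot* $I\to I-s+t$, available if $e_{tt}=0$ and $u^s_t\ne0$.

Each preserves regularity and can be undone by one of the three.

A *major cycle* starts at a feasible regular set, with an index $s$ such that $y_s<0$. It increases $x_s$, so that $x$ moves along $u^s$, until a variable blocks.

- If $d_{ss}>0$ and $y_s$ reaches zero, an in-pivot ends the cycle.
- If a decreasing $x_t$ reaches zero and $e_{tt}=0$, an exchange pivot ends the cycle.
- If a decreasing $x_t$ reaches zero and $e_{tt}>0$, an out-pivot is made, and $x_s$ goes on increasing.

If nothing blocks, then $u^s\ge0$ and $d_{ss}\le0$, and we have a ray. A cycle has at most $n$ pivots, and each step of positive length strictly decreases $Q$.

The *double least-index rule* takes the least $s$ with $y_s<0$. It breaks blocking ties in favor of $y_s$, and otherwise in favor of the least $t$. A *run* repeats major cycles under this rule until it finds a ray or reaches a *terminal schema*, one with $y\ge0$.

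**Fact B** (Chang and Cottle [5]). *A run is finite from any schema (3) in which $\bar D$ is symmetric, $\bar E$ is symmetric positive semidefinite, and $\bar b\ge0$.*

Since a run is deterministic, it never starts two major cycles from the same index set.

### 2.3 Pivoting at a terminal schema

Fix a terminal schema with basic solution $(x,y)$, and put

$$F=\{i:y_i>0\},\qquad Z=\{i:x_i=y_i=0\},\qquad L=V_{F\cup Z}.$$

The critical cone is $C=\{v\in V_F:v_Z\ge0\}$. The form is positive definite on $L$, since $L\subseteq V_I$.

Let $\mathcal B$ be the family of all regular sets between $F$ and $F\cup Z$. By uniqueness, each of them has the basic solution $(x,y)$. A pivot whose indices lie in $Z$ moves within $\mathcal B$; we call it *stationary*.

**Definition.** Let $I\in\mathcal B$ and $s\in I\cap Z$. The column $u^s$ is *open* if $u^s\in C$ and $d_{ss}\le0$. An open column is *level* if $d_{ss}=0$. An open column is an *exit* if $\langle v,u^s\rangle<0$ for some $v\in C$.

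A negative open column is an exit, with $v=u^s$. To *drive* an open column is to perform the major cycle for $s$ even though $y_s=0$.

**Lemma 1.**

*(i) Driving a blocked level column $w$ takes at most two pivots. It ends at a feasible regular set whose basic point is the far end of the segment $P\cap(x+\mathbb R_+w)$. This segment has positive length, and $Q$ is constant on it.*

*(ii) Driving an exit and then making a run yields a ray or a value below $Q(x)$.*

*Proof.* Let $w=u^s$ be open. Since $w\in C$, the first step has positive length, and $Q(x+\lambda w)=Q(x)+\frac12\lambda^2d_{ss}$.

(i) Here $y_s$ stays zero. Let $x_t$ block. If $e_{tt}=0$, an exchange ends the cycle. Otherwise the out-pivot replaces $w$ by $w-(w_t/e_{tt})g^t$, so that $d_{ss}$ becomes $w_t^2/e_{tt}>0$. Then $y_s$ blocks at once, and an in-pivot ends the cycle.

(ii) Suppose $d_{ss}<0$. Either $w$ is unblocked and gives a ray, or the first step lowers $Q$ and makes $y_s$ negative. In the latter case the rest of the cycle is an ordinary one.

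Suppose $d_{ss}=0$. Take $v\in C$ with $\langle v,w\rangle<0$, scaled so that $p=x+v\in P$. If $w$ is unblocked, then $Q(p+\lambda w)=Q(p)+\lambda\langle v,w\rangle$ gives a ray. Otherwise the cycle ends at $x'=x+\lambda w$ with $\lambda>0$, and

$$Q'(x')(p-x')=\lambda\langle w,v\rangle<0 .$$

Thus $x'$ is not a Kuhn–Tucker point, and the run must find a ray or take a step of positive length. □

The next lemma shows that a failure of copositivity is always visible in the signs of some schema of $\mathcal B$. Passing to a minimal face containing a negative vector is a classical idea for the orthant [8]. Here the cone is a general one, and the witness must belong to a regular set.

**Lemma 2.** *The point $x$ fails to be a local minimum if and only if some $I\in\mathcal B$ has an open column $u^s$ such that either*

*(a) $d_{ss}<0$; or*

*(b) $d_{ss}=0$, and some $t\in I\cap Z$ satisfies $d_{st}<0$ and $u^t_j\ge0$ for all $j\in Z$ with $u^s_j=0$.*

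*In both cases $u^s$ is an exit.*

*Proof.* In case (a), $u^s$ is a negative vector of $C$. In case (b), for large $\lambda$ the vector $v=u^t+\lambda u^s$ is a negative vector of $C$, and $\langle v,u^s\rangle=d_{st}<0$. So in both cases $u^s$ is an exit and $x$ is not a local minimum.

Conversely, suppose $x$ is not a local minimum. By Fact A we can choose a negative $v\in C$ for which $T=\{i\in Z:v_i=0\}$ is maximal. Put $W=V_{F\cup T}$ and $U=Z\setminus T$. The set $U$ is nonempty, since $v\notin L$. We claim that

$$\text{every negative }u\in W\text{ has }u_U>0\text{ or }u_U<0. \tag{4}$$

Changing the sign of $u$, we may assume $\langle u,v\rangle\le0$. Then the whole segment from $v$ to $u$ is negative. If $u_U>0$ failed, the first point of this segment at which a coordinate in $U$ vanishes would contradict the choice of $v$. This proves (4).

Fix $t\in U$ and let $H=\{u\in W:u_t=0\}$. By (4), the form is positive semidefinite on $H$. The null vectors of $H$ therefore form a subspace $H_0$ orthogonal to $H$.

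Suppose $w\in H_0$ and $\langle w,v\rangle=0$. For every real $\lambda$, the vector $v+\lambda w$ is negative and has positive $t$-th coordinate. By (4), $w_U=0$. Hence $w\in L$, and so $w=0$. It follows that $\dim H_0\le1$, and that $\langle w,v\rangle\neq0$ for every nonzero $w\in H_0$.

Extend $F$ to a set $G\subseteq F\cup T$ of independent coordinates with $V_G=W$.

*Case 1: $H_0=\{0\}$.* Then $I=G+t$ belongs to $\mathcal B$, and $V_I=H$. Write $v=v_tu^t+h$ with $h\in H$. From

$$0>\langle v,v\rangle=v_t^2d_{tt}+\langle h,h\rangle$$

we get $d_{tt}<0$. By (4), $u^t\in C$. Thus $u^t$ satisfies (a).

*Case 2: $H_0=\mathbb Rw$ with $w\ne0$.* Since $w\notin L$, we can scale $w$ so that $w_s=1$ for some $s\in U-t$. Then $I=G+t+s$ belongs to $\mathcal B$, and $u^s=w$. As $v-v_tu^t\in H$, we have $v_td_{st}=\langle v,w\rangle\ne0$.

Take $\lambda$ of large modulus and of sign opposite to $d_{st}$. The vector $u^t+\lambda w$ is negative and has $t$-th coordinate 1, so by (4) it is positive on $U$. Its $s$-th coordinate is $\lambda$. Hence $d_{st}<0$, and $u^t+\lambda w\in C$ for all large positive $\lambda$. This gives $w\in C$ and (b). □

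To inspect $\mathcal B$, define the *parent* of $I\in\mathcal B$ by a least-index rule.

1. If some $t\in J\cap Z$ has $e_{tt}>0$, make the out-pivot on the least such $t$.
2. Otherwise, consider the pairs $t\in J\cap Z$, $s\in I\cap Z$ with $t<s$ and $u^s_t\ne0$. Exchange the lexicographically least pair $(t,s)$, if there is one.

**Lemma 3.** *The parent relation makes $\mathcal B$ a rooted tree. Starting from any member, at most $3|\mathcal B|$ stationary pivots visit every member and end at the root. This takes polynomially many arithmetic operations per pivot. Besides the schema and scratch space, only a bounded number of indices are stored.*

*Proof.* Rule 1 increases $|I|$. Rule 2 preserves $|I|$ and decreases the sum of its elements. So following parents leads to a set $I$ without a parent.

For this set $V_I=L$. Consequently, for $t\in J\cap Z$ and $v\in V_F$,

$$v_t=\sum_{s\in I\cap Z,\ s<t}u^s_t\,v_s .$$

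Thus $I\cap Z$ consists of exactly those coordinates in $Z$ that are independent, on $V_F$, of the earlier coordinates in $Z$. This determines $I$, so the root is unique.

Now apply the reverse search of Avis and Fukuda [1]. Climb to the root and traverse the tree depth first. To find the children of a set, try its $O(|Z|^2)$ stationary pivots in index order on a scratch copy, and compute the parent of each result. On returning from a child, the pivot just undone shows where to resume. Each edge is used at most three times. □

We call this traversal a *tour*.

**Remark.** If an exit exists, one lies within $2|Z|$ stationary pivots. Indeed, let $r=\dim V_F-\dim L$. From any member of $\mathcal B$, at most $r$ out-pivots give $V_I=L$. The sets with $V_I=L$ correspond to the bases of a matroid of rank $r$ on $Z$, so any two are at most $|Z|-r$ exchanges apart. This is a second-order counterpart of the short degenerate sequences of [18].

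### 2.4 Finite termination at a local and at a regional minimum

**Algorithm A.**

*Step 1.* Make a run. If it finds a ray, stop.

*Step 2.* Tour $\mathcal B$. At the first schema with a column satisfying Lemma 2(a) or (b), drive the one of least index. Stop if this gives a ray, and otherwise return to Step 1. If the tour finds no such column, stop.

**Theorem 1.** *On every feasible problem (1), Algorithm A ends with a ray or a local minimum after $O(n\nu)$ pivots. The iterates are feasible and $Q$ never increases. The algorithm does polynomially many arithmetic operations per pivot and, besides the schema and scratch space, stores only a bounded number of indices.*

*Proof.* By Lemma 1, the values at which successive tours take place strictly decrease. The families toured are therefore disjoint. So the tours use at most $3\nu$ pivots, and at most $\nu$ exits are driven.

Each run is finite by Fact B. No basic point is visited by two runs. Indeed, a run visits only one point of any given value, and the next run starts at a new point of no greater value and ends strictly lower or with a ray. Thus the runs together contain at most $\nu$ major cycles.

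If the algorithm stops without a ray, Lemma 2 shows that the point is a local minimum. The remaining assertions follow from Lemmas 1 and 3. □

The bound $O(n\nu)$ has the same order as the one that Fact B gives for reaching a Kuhn–Tucker point.

A local minimum may still lie on a plateau from whose edge $Q$ descends. To explore the plateau we follow level columns. If a level column $w$ at $x$ is unblocked, we apply the *ray test*: minimize $\langle w,p-x\rangle$ over $p\in P$ by Bland's simplex method. If some $p$ gives a negative value, then

$$Q(p+\lambda w)=Q(p)+\lambda\langle w,p-x\rangle$$

yields a ray. Otherwise we say that $w$ *passes*.

**Algorithm B.** Stop whenever a ray is found.

*Step 1.* Apply Algorithm A.

*Step 2.* Start a new list containing only the current local minimum, and let $\theta$ be its value. Explore this point. If the exploration is completed, stop.

To *explore* a listed point $x$, tour its family $\mathcal B$ again, from the root back to the root. At each schema, treat the level columns in index order.

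- If the column is unblocked, apply the ray test.
- If it is blocked at a listed point, skip it.
- If it is blocked at an unlisted point $x'$, drive it and apply Algorithm A. If this ends below $\theta$, abandon all explorations and go to Step 2. Otherwise, by Lemma 1, Algorithm A has stopped at $x'$ itself. List $x'$ and explore it. Then retrace the pivots that led from $x$ to $x'$, and resume the tour at $x$.

We need two facts about plateaus.

**Lemma 4.** *Let $Q$ be constant on a nonempty polyhedron $M\subseteq P$. Suppose that every vertex of $M$ is a local minimum, and that every unbounded edge $x+\mathbb R_+w$ of $M$ satisfies $\langle w,p-x\rangle\ge0$ for all $p\in P$. Then every point of $M$ is a local minimum.*

*Proof.* Since $M$ contains no line, any $a\in M$ can be written as $\sum\alpha_kx^k+\sum\beta_lw^l$. Here the $x^k$ are vertices, the $w^l$ are directions of unbounded edges, $\alpha_k>0$, $\sum\alpha_k=1$ and $\beta_l\ge0$. As $Q$ is constant on the affine hull of $M$, every $p\in P$ satisfies

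$$Q'(a)(p-a)=\sum\alpha_kQ'(x^k)(p-x^k)+\sum\beta_l\langle w^l,p-a\rangle ,$$

and every term is nonnegative. If the sum is zero, then $Q'(x^1)(p-x^1)=0$, so $Q(p)\ge Q(x^1)=Q(a)$. Thus (2) holds at $a$. □

For a local minimum $a$, put

$$O(a)=\{i:a_i=0\},\qquad M(a)=\{p\in P:\ p_{O(a)}=0,\ Q(p)=Q(a)\}.$$

**Lemma 5.** *Let $a$ be a local minimum.*

*(i) The form is positive semidefinite on $V_{O(a)}$. If $W_0$ is the subspace of null vectors of $V_{O(a)}$, then $M(a)$ is the polyhedron $P\cap(a+W_0)$.*

*(ii) If $p\in P$ is close enough to $a$ and $Q(p)\le Q(a)$, then $p$ is a local minimum of the same value, and $M(a)$ is a face of $M(p)$. In particular, $Q$ is constant on the segment $[a,p]$.*

*Proof.* The point $a$ is an unconstrained local minimum of $Q$ on $a+V_{O(a)}$, which gives (i). For (ii), take $p$ in an open neighborhood of $a$ whose feasible points have value at least $Q(a)$, and so close that $O(p)\subseteq O(a)$. Then $p$ is a local minimum of value $Q(a)$, and $M(a)$ is obtained from $M(p)$ by setting further coordinates to zero. □

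**Theorem 2.** *On every feasible problem (1), Algorithm B ends with a ray or a regional minimum. The iterates are feasible and $Q$ never increases. Apart from the ray tests, which occur only if $P$ is unbounded, it makes $O(n\nu)$ pivots.*

*Proof.* The value $\theta$ strictly decreases at each return to Step 2, and an exploration drives a level column only to an unlisted point. So, as in Theorem 1, no basic point is visited by two runs. Each basic point is toured at most twice, and at most $2\nu$ open columns are driven. Retracing at most doubles the number of pivots. This proves finiteness and the bound.

Suppose the algorithm stops without a ray, with list $\mathcal L$ and value $\theta$. Every listed point is a local minimum. Each level column in its family either leads to a listed point or has passed the ray test.

Let $a$ be any local minimum of value $\theta$, and suppose that $M=M(a)$ has a vertex $x\in\mathcal L$. We claim that the direction $w$ of any edge of $M$ leaving $x$ is a positive multiple of a level column in the family $\mathcal B$ toured at $x$.

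Let $O\supseteq O(a)$ be the set of coordinates that vanish on the whole edge. The form is positive semidefinite on $V_O$. A null vector of $V_O$ can be added, with either sign and a small coefficient, to an interior point of the edge without leaving $M$. Hence the null vectors of $V_O$ are exactly the multiples of $w$.

Since $Q$ is constant on the edge, $w\in C(x)$. Thus $w_F=0$ and $F\subseteq O\subseteq F\cup Z$. Since $x$ is a vertex of $M$, some index $s$ has $x_s=0<w_s$, and this $s$ lies in $Z$. Extend $F$ to a set $G\subseteq O$ of independent coordinates with $V_G=V_O$. Then $G+s\in\mathcal B$, and its column $u^s$ is $w/w_s$. The claim follows.

The graph of a pointed polyhedron is connected. By the claim, all vertices of $M$ are therefore listed, and all its unbounded edges have passed. By Lemma 4, every point of $M$ is a local minimum.

Let $\Omega$ be the union of all the sets $M(a)$ of value $\theta$ that have a listed vertex. There are finitely many of them, so $\Omega$ is closed. It contains $\mathcal L$, since regularity gives $M(x)=\{x\}$ for $x\in\mathcal L$.

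Finally, $\Omega$ is open in $S=\{p\in P:Q(p)\le\theta\}$. Indeed, let $a\in\Omega$. Then $a$ is a local minimum, and $M(a)$ is a face of one of the sets forming $\Omega$, so its vertices are listed. For $p\in S$ near $a$, Lemma 5 shows that $M(a)$ is a face of $M(p)$. Thus $M(p)$ has a listed vertex, and $p\in\Omega$.

Hence $\Omega$ contains the component of $S$ through the final point, and $Q=\theta$ on $\Omega$. □

**Example.** Take the unit square and start at the origin. For each objective below, the rule of [5] stops at once.

- For $Q=\frac12(x_1^2+x_2^2)-2x_1x_2$, no initial column is open. The stationary in-pivot on index 1 produces an exit with direction $(2,1)$ and $d_{22}=-3$.
- For $Q=-x_1x_2$, the family $\mathcal B$ has one member, with $d_{11}=d_{22}=0$. So case (b) of Lemma 2 is needed.
- For $Q=x_2(1-2x_1)$, the origin is a local minimum but not a regional one. Algorithm B slides to $(1,0)$ and then descends to $(1,1)$.

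### 2.5 On dropping the tours

If $D$ is positive semidefinite, one run gives a ray or a global minimum. Suppose now that $D$ has exactly one negative eigenvalue. Copositivity can then be tested by two convex programs, one for each half of the cone of negative vectors [10, 15]. We use the same splitting, but work in Keller's schema with the original Hessian.

Fix a negative vector $\tau\in V$, found by symmetric elimination. The form is positive semidefinite on $\tau^\perp$, and the null vectors of $\tau^\perp$ form the radical $R=V^\perp$. For $\sigma=\pm1$, put

$$K_\sigma=\{v\in V:\langle v,v\rangle\le0,\ \sigma\langle v,\tau\rangle<0\}.$$

Every negative or null vector lies in $K_1\cup K_{-1}\cup R$.

If $u,v\in K_\sigma$ and $\lambda=\langle u,\tau\rangle/\langle v,\tau\rangle$, then $\lambda>0$ and $u-\lambda v\in\tau^\perp$. Expanding $\langle u-\lambda v,u-\lambda v\rangle\ge0$ gives the standard inequality

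$$\langle u,v\rangle\le0,\ \text{ with equality only if }u,v\text{ are null and }u-\lambda v\in R. \tag{5}$$

At a terminal schema, a *probe* with a vector $\rho\in V$ proceeds as follows. First make stationary out-pivots until $V_I=L$. Then make a run on the principal subschema indexed by $Z$, using a new constant column with entries $\langle\rho,u^i\rangle$ for $i\in I\cap Z$ and $0$ for $i\in J\cap Z$. A secondary constant column on the degenerate rows is a device from Wolfe's technique for linear programming [22].

A probe is finite by Fact B. Its pivots are stationary pivots of the main schema, so $x$ does not move.

**Lemma 6.** *Let $\rho\in K_\sigma$. A probe with $\rho$ has one of two outcomes.*

*(i) It reaches a terminal subschema. Then $C\cap K_\sigma$ contains no negative vector, and it is empty if $\rho$ is negative.*

*(ii) It finds an open column $w$ that is negative or satisfies $\langle\rho,w\rangle<0$.*

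*Proof.* By the formulas of Section 2.2, the subschema expresses the equations

$$\xi\in V_F,\qquad\langle\rho+\xi,v\rangle=\sum_{i\in Z}\eta_iv_i\quad(v\in V_F),$$

with $\xi_Z$ and $\eta$ in the roles of $x$ and $y$. Initially $\xi\in L$, which gives the stated constant column.

Suppose the run ends with an unblocked variable $\xi_s$. Then $w=u^s$ is open, $\xi\in\xi_sw+V_I$, and

$$0>\eta_s=\langle\rho+\xi,w\rangle=\langle\rho,w\rangle+\xi_sd_{ss}.$$

This gives (ii).

Otherwise the run ends with $\eta\ge0$ and $\xi\in V_I$, and $\pi=\rho+\xi$ is orthogonal to $V_I$. Thus $\langle\pi,v\rangle\ge0$ for all $v\in C$. Moreover,

$$\langle\rho+\lambda\xi,\rho+\lambda\xi\rangle=\langle\rho,\rho\rangle-\lambda(2-\lambda)\langle\xi,\xi\rangle .$$

If $\xi\ne0$, this is negative for $0<\lambda\le1$, so the segment from $\rho$ to $\pi$ avoids $\tau^\perp$. In every case, then, $\pi\in K_\sigma$, and $\pi$ is negative if $\rho$ is. By (5), any $v\in C\cap K_\sigma$ forces both $v$ and $\pi$ to be null. This gives (i). □

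**Algorithm A′** is Algorithm A with the tour replaced by the following test, made for $\sigma=1$ and then for $\sigma=-1$.

> Probe with $\sigma\tau$. If the result is a negative open column, drive it. If it is a level column $w$, probe with $w$, and drive any open column that this second probe finds.

After a drive, the algorithm stops with the ray if one was found, and otherwise returns to Step 1. If neither sign leads to a drive, it stops.

**Algorithm B′** applies A′ and then makes two *sweeps*, first with $\sigma=1$ and then with $\sigma=-1$. A sweep repeats the following step.

> Probe with $\sigma\tau$. If the probe reaches a terminal subschema, end the sweep. If it finds a level column that is unblocked in the main schema, apply the ray test and end the sweep. If it finds a blocked level column, drive it and apply A′.

Whenever A′ lowers $Q$, the first sweep starts afresh. The algorithm stops when a ray is found or both sweeps are complete.

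**Theorem 3.** *Let (1) be feasible and let $D$ have exactly one negative eigenvalue. Algorithm A′ ends with a ray or a local minimum, and uses at most four probes in place of each tour. Algorithm B′ ends with a ray or a regional minimum, and keeps no list of points.*

*Proof.* A level column $w$ found by a probe with $\sigma\tau$ lies in $C\cap K_\sigma$, so Lemma 6 applies to the second probe. Since $w\in C$, any open column that this probe finds is an exit. Thus A′ drives only exits, and it is finite by Lemma 1. If it stops without a ray, neither $C\cap K_1$ nor $C\cap K_{-1}$ contains a negative vector. The point is then a local minimum by Fact A.

Each step of a sweep starts at a local minimum, where no open column is negative, so its cases are exhaustive. Each level move has its direction in $K_\sigma$. Hence a sweep never returns to a point, and B′ is finite.

Suppose B′ stops without a ray at the value $\theta$. Let $\Gamma$ be the path of the last sweep, together with any half-lines at which the last two sweeps ended. By Lemma 4, every point of $\Gamma$ is a local minimum of value $\theta$. By Lemma 6, for each $q\in\Gamma$ and each $\sigma$, either $C(q)\cap K_\sigma$ is empty or $\Gamma$ contains a segment leaving $q$ in a null direction $w\in C(q)\cap K_\sigma$.

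Consider the closed set

$$\Omega=\{a\in P\cap(\Gamma+R):Q(a)=\theta\}.$$

As in Theorem 2, it suffices to show that $\Omega$ is open in $S=\{p\in P:Q(p)\le\theta\}$.

Let $a=q+r\in\Omega$, with $q\in\Gamma$ and $r\in R$. Then $Q'(a)=Q'(q)$ on $V$, and $Q'(q)r=0$. So $a$ inherits (2) from $q$ and is a local minimum. If $p\in S$ is near $a$, Lemma 5 shows that $Q$ is constant on $[a,p]$. Consequently $v=p-q$ is a null vector of $C(q)$.

If $v\in R$, then $p\in\Omega$. Otherwise $v\in K_\sigma$ for some $\sigma$, and $\Gamma$ leaves $q$ in a direction $w$ as above. Since $v+w\in C(q)$ is not negative, $\langle v,w\rangle\ge0$. By (5),

$$v-\lambda w\in R,\qquad\text{where }\lambda=\frac{\langle p-a,\tau\rangle}{\langle w,\tau\rangle}>0 .$$

For $p$ close enough to $a$, the point $q+\lambda w$ lies on $\Gamma$. Hence $p\in\Omega$. □

### 2.6 Limits of the results

The guarantee of Algorithm B′ is computationally stronger than that of [17]. The proof below uses the rapidly decreasing gate weights of Fearnley, Goldberg, Hollender and Savani [11]. Their effect on the number of negative eigenvalues was observed in [17].

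**Theorem 4.** *Finding a regional minimum of a rational quadratic program is NP-hard, even if $Q$ attains its minimum on $P$ and $D$ has at most one negative eigenvalue.*

*Proof.* We reduce from 3-satisfiability [13]. Let $\varphi(t)=\min(2t,2-2t)$. As $t$ ranges over $[0,1]$, the numbers $\varphi^{i-1}(t)-\frac12$, $i=1,\dots,k$, take every strict sign pattern. Give the $i$-th Boolean variable of a formula this value, and give its negation the opposite value. Let $f$ be minus the minimum, over clauses, of the largest literal value in the clause. Then $f<0$ for some $t$ exactly when the formula is satisfiable.

Compute $f$ by polynomially many gates $z_i=\min(\alpha_i,\beta_i)$, $1\le i<r$, where $r\ge2$. Each of $\alpha_i$, $\beta_i$ and $f$ is an affine function of $t$ or of one earlier gate, with slope at most 2 in absolute value. Put $\Lambda=4^r$ and $\mu=(r\Lambda)^{-2}$. Now treat the $z_i$ as variables, and minimize

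$$Q=\sum_{i<r}\mu^i(\alpha_i-z_i)(\beta_i-z_i)+\mu^rz_r(z_r+f)$$

subject to $0\le t\le1$, $z_r\ge0$, and $z_i\le\alpha_i$, $z_i\le\beta_i$ for $i<r$. In the variables $t$, $\alpha_i-z_i$ and $z_r$, this is a problem (1) of polynomial size.

Consider the quadratic part of $Q$ on the hyperplane $t=0$. Its $i$-th term is at least $\mu^i\bigl(\frac12z_i^2-12\sum_{j<i}z_j^2\bigr)$. Since $12r\mu<\frac12$, the sum is positive definite. So there is at most one negative eigenvalue.

Put $\delta_i=\min(\alpha_i,\beta_i)-z_i$ for $i<r$, and $\delta_r=z_r$. The pairs $(t,\delta)\in[0,1]\times\mathbb R^r_+$ parametrize $P$ homeomorphically, and

$$Q=\|\delta\|^2+\sum_{i\le r}\mu^i\delta_ih_i(t,\delta),\qquad\text{where }\|\delta\|^2=\sum_{i\le r}\mu^i\delta_i^2 .$$

Here $h_i=|\alpha_i-\beta_i|$ for $i<r$, and $h_r=f$. The bound on the slopes and the choice of $\mu$ give

$$|h_i(t,\delta)-h_i(t,\delta')|\le\Lambda\sum_{j<i}|\delta_j-\delta'_j|,\qquad \Lambda\sum_{j<i\le r}\mu^i\delta_i\delta_j\le\tfrac12\|\delta\|^2 .$$

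Therefore, for $0<\lambda<1$,

$$Q(t,\delta)\ge\tfrac12\|\delta\|^2+\mu^r\delta_rh_r(t,0), \tag{6}$$

$$Q(t,\lambda\delta)\le\lambda Q(t,\delta)-\tfrac12\lambda(1-\lambda)\|\delta\|^2. \tag{7}$$

By (6), $Q$ attains its minimum, and $Q\ge0$ if the formula is unsatisfiable.

By (7), every local minimum of nonnegative value lies on the connected curve $\delta=0$, where $Q=0$. If the formula is satisfiable, this curve has a point with $f<0$, and increasing $\delta_r$ there lowers $Q$. No point of the curve is then a regional minimum. So any regional minimum has negative value exactly when the formula is satisfiable. □

**Remarks.** Chen and Xia [6, Corollary 3] proved that deciding copositivity is co-NP-complete for rational symmetric matrices with exactly two negative eigenvalues. For $m=0$ and $c=0$, the only basic point of (1) is the origin, and it is a local minimum exactly when $D$ is copositive. Unless NP = co-NP, this has two consequences.

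First, the test in Algorithm A′ has no analogue for two negative eigenvalues. The final schemas of its probes form a polynomial-size certificate of local optimality, and such certificates cannot always exist in that case.

Second, Theorem 1 needs some memory. Suppose a finite rule, correct from every feasible regular set, decided in polynomial time from the data and the current index set alone whether to declare a local minimum. Its final index set would then be a certificate of copositivity.

We do not know whether Theorem 2 can be achieved with polynomial memory and polynomial work per pivot while keeping the bound $O(n\nu)$.

## Bibliography

[1] D. Avis and K. Fukuda, "Reverse search for enumeration", *Discrete Applied Mathematics* 65 (1996), 21–46.

[2] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming", arXiv:2507.16648.

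[3] R. G. Bland, "New finite pivoting rules for the simplex method", *Mathematics of Operations Research* 2 (1977), 103–107.

[4] I. M. Bomze and G. Danninger, "A finite algorithm for solving general quadratic problems", *Journal of Global Optimization* 4 (1994), 1–16.

[5] Y.-Y. Chang and R. W. Cottle, "Least-index resolution of degeneracy in quadratic programming", Technical Report 78-3, Stanford University, 1978; *Mathematical Programming* 18 (1980), 127–137.

[6] Y. Chen and Y. Xia, "Standard quadratic programming is NP-hard with one negative direction", arXiv:2612.16731.

[7] L. Contesse, "Une caractérisation complète des minima locaux en programmation quadratique", *Numerische Mathematik* 34 (1980), 315–332.

[8] R. W. Cottle, G. J. Habetler and C. E. Lemke, "On classes of copositive matrices", *Linear Algebra and Its Applications* 3 (1970), 295–310.

[9] A. Csizmadia, Z. Csizmadia and T. Illés, "Finiteness of the quadratic primal simplex method when s-monotone index selection rules are applied", *Central European Journal of Operations Research* 26 (2018).

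[10] Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang, "A study of piecewise linear-quadratic programs", *Journal of Optimization Theory and Applications* 186 (2020), 523–553.

[11] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs", *Proceedings of STOC*, 2024.

[12] A. Forsgren, P. E. Gill and W. Murray, "On the identification of local minimizers in inertia-controlling methods for quadratic programming", *SIAM Journal on Matrix Analysis and Applications* 12 (1991), 730–746.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[14] P. E. Gill and E. Wong, "Methods for convex and general quadratic programming", *Mathematical Programming Computation* 7 (2015), 71–112.

[15] B. Jargalsaikhan, "Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue", *Electronic Journal of Linear Algebra* 26 (2013), 754–761.

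[16] E. L. Keller, "The general quadratic optimization problem", *Mathematical Programming* 5 (1973), 311–337.

[17] A. Kontogiannis, A. Pagourtzis and I. Panageas, "The computational landscape of constrained cubic regularization and quadratic programming", arXiv:2612.28880.

[18] K. Kukharenko and L. Sanità, "On the number of degenerate simplex pivots", arXiv:2311.15799.

[19] A. Majthay, "Optimality conditions for quadratic programming", *Mathematical Programming* 1 (1971), 359–365.

[20] A. Majthay, A. Whinston and J. Coffman, "Local optimization for nonconvex quadratic programming", *Naval Research Logistics Quarterly* 21 (1974).

[21] Z. Qu, D. Sun and J. Xu, "Progressive bound strengthening via doubly nonnegative cutting planes for nonconvex quadratic programs", arXiv:2510.02948.

[22] P. Wolfe, "A technique for resolving degeneracy in linear programming", *Journal of the Society for Industrial and Applied Mathematics* 11 (1963), 205–211.
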